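# The Optimal Burn-in for Stochastic Bandit Convex Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider unconstrained stochastic convex bandits with dimension $d$, horizon $n$, noise level $\sigma$ and a minimiser in a known ball of radius $r$. Lattimore and György bound the regret by $(\sigma+r/d)[d^{1.5}\sqrt n+d^3]$, up to logarithmic factors. We show that $d^3$ can be lowered to $d^{2.5}$ and no further. Any learner that improves on gradient descent pays $(\sigma+r/d)d^{2.5}$, and a new algorithm has regret $d^{1.5}(r+\sigma\sqrt n)$. These bounds determine the minimax regret up to logarithmic factors whenever $n\le\max(d^2,r^2/\sigma^2)$.

## 1 Introduction

Write $\mathcal F_r$ for the class of convex functions $f:\mathbb R^d\to\mathbb R$ such that

*(a)* $f$ is $1$-Lipschitz in the euclidean norm;

*(b)* $f$ has a minimiser $x_\star$ with $\|x_\star\|\le r$.

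In round $t\le n$ the learner plays any $X_t\in\mathbb R^d$ and sees $Y_t=f(X_t)+\varepsilon_t$, where the noise is conditionally $\sigma$-subgaussian. It knows $n$, $r>0$ and $\sigma\ge0$. The regret is $\mathrm{Reg}_n=\sum_{t=1}^n(f(X_t)-f(x_\star))$, and $\mathrm{Reg}^\star_n$ is the minimax value of its expectation.

Lattimore and György (2023) gave a second-order method with regret $\tilde O((\sigma+r/d)[d^{1.5}\sqrt n+d^3])$ and raised the question of the dependence on $r$. The first-order benchmark is

$$G_n=\min\Big\{rn,\ r\sqrt{dn}+\sqrt{r\sigma d}\,n^{3/4}\Big\},$$

which is attained up to a constant by playing the origin or by gradient descent (Appendix B). Our first theorem gives the price of doing better. Its final term is due to Rajaraman and Han (2026), and our subject is the horizon-free term.

**Theorem 1.** *If $d\ge \mathrm C$ and $n\le e^d$, then*
$$\mathrm{Reg}^\star_n\ge\frac{\mathrm c}{\log d}\min\Big\{G_n,\ \Big(\sigma+\frac rd\Big)d^{2.5}+\sigma d^{4/3}\sqrt n\Big\}.$$

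The horizon-free term cannot be made larger, by the following theorem.

**Theorem 2.** *For all $d,n,r$ and $\sigma$,*
$$\mathrm{Reg}^\star_n\le \operatorname{const}\cdot\, d^{1.5}\big(r+\sigma\sqrt n\big)(1+\log n)^{13}.$$

Thus the term $r\sqrt{dn}$ in the bound of Lattimore and György can be deleted, and their horizon-free term is too large by a factor of exactly $\sqrt d$. Comparing the two theorems and the bound $O(G_n)$ gives the following.

**Corollary 3.** *Under the conditions of Theorem 1, and up to logarithmic factors, $\mathrm{Reg}_n^\star$ equals $G_n$ when $n\le d^2$ and equals $rd^{1.5}$ when $d^2\le n\le r^2/\sigma^2$. In every other regime it is determined to within a factor of $d^{1/6}$.*

The proof of Theorem 1 also shows that regret and sample complexity compete.

**Corollary 4.** *Assume the conditions of Theorem 1, and let $0<\alpha\le d^2$ and $r\ge\sigma d^3/(\alpha\sqrt n)$. Suppose that a learner has expected regret at most $\alpha\sigma\sqrt n$ on $\mathcal F_r$. Then every recommendation $\hat x$ computed from its data satisfies*
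$$\sup_{f\in\mathcal F_r}\mathbb E[f(\hat x)-f(x_\star)]\ge\frac{\mathrm c\,\sigma d^2}{\sqrt{\alpha n}}.$$

The best known lower bound on the error of a recommendation is $\sigma d^{5/4}/\sqrt n$ (Rajaraman and Han, 2026). By Corollary 4, a learner that attains it has regret of order at least $\sigma d^{1.5}\sqrt n$.

**Related work.** Most results on convex bandits take the range of the loss and the noise level to be of the same order. In that normalisation the regret is $\tilde O(d^{1.5}\sqrt n)$ on a ball (Fokkema et al., 2024), even against an adversary (Bakhtiari et al., 2026). For a fixed loss the exponent has since been lowered to about $1.41$. Nguyen and Do (2026) survey that work, and Obozov et al. (2026) treat sample complexity. After rescaling, these regret bounds multiply $\sqrt n$ by $r+\sigma$, so they do not benefit from small noise.

With exact values, $\tilde O(d^2)$ evaluations suffice to minimise a convex function (Protasov, 1996; Lee et al., 2018). Those methods need very precise values. The point of Theorem 2 is that the noiseless cost $rd^{1.5}$ and the statistical cost $\sigma d^{1.5}\sqrt n$ simply add, at every noise level.

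Rajaraman and Han (2026) proved the lower bound $\min(\sqrt d\,n^{3/4},d^{4/3}\sqrt n)$ for $r=\sigma=1$ and $n\gtrsim d^2$ by hiding a weak signal in an unknown tube. We use their construction, with a hard maximum as in Nguyen and Do (2026). Both papers use Fisher information, which is quadratic in the signal-to-noise ratio. Our argument instead charges a round only the logarithm of that ratio, and this produces the new term $\sigma d^{2.5}$. The term $rd^{1.5}$ is the regret form of the near-quadratic lower bounds for exact values (Kerger, 2026; Zhang et al., 2026). We claim no novelty for it, but prove the unconstrained version that we need. For $\sigma=1$, $r=d^{7/8}$ and $n=d^{25/12}$, both earlier bounds give $d^{19/8}$. Theorem 1 gives $d^{5/2}/\log d$, which is tight up to the logarithm.

| Source | Type | Regret |
|---|---|---|
| Lattimore and György (2023) | upper | $\sigma d^{1.5}\sqrt n+r\sqrt{dn}+\sigma d^3+rd^2$ |
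| **This work** | upper | $\sigma d^{1.5}\sqrt n+rd^{1.5}$ |
| Rajaraman and Han (2026) | lower | $\sigma d^{4/3}\sqrt n$ |
| **This work** | lower | $\sigma d^{4/3}\sqrt n+\sigma d^{2.5}+rd^{1.5}$ |

*Table 1: Logarithmic factors are omitted and the lower bounds are capped at $G_n$. Unlike the first algorithm, ours is not computationally efficient.*

**Notation.** We write $\|x\|_A^2=x^\top Ax$ and use $\preceq$ for the semidefinite order. The positive part of $x$ is $x_+$, and $[x]_b$ is $x$ clipped to $[-b,b]$. Relative entropy is $\mathrm{KL}$. The subexponential and subgaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

**Constants.** The symbols $\mathrm C$ and $\mathrm c$ denote large and small universal constants that may change between appearances. Constants hidden by $O(\cdot)$ are also universal.

**Noise.** We assume $\mathbb E[e^{s\varepsilon_t}\mid\mathscr H_t]\le e^{s^2\sigma^2/2}$ for all $s$, where $\mathscr H_t$ contains the past and all randomness drawn by the learner up to its choice of $X_t$. The lower bounds use independent Gaussian noise.

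## 2 Proof of Theorem 1

The theorem combines two results. The first is the main one, and the second is proved in Appendix A.

**Proposition 5.** *Let $d\ge\mathrm C$, $n\le e^d$ and $\sigma>0$. For every learner and recommendation $\hat x$, at least one of the following holds:*

*(a)* $\sup_{f\in\mathcal F_r}\mathbb E[\mathrm{Reg}_n]\ge \mathrm c\,(\sigma d^{2.5}+\sigma^2d^3/r)$;

*(b)* $\sup_{f\in\mathcal F_r}\mathbb E[f(\hat x)-f(x_\star)]\ge\mathrm c\min(r,\sqrt{r\sigma d}\,n^{-1/4})$.

**Lemma 6.** *For $d\ge \mathrm C$ and every $\sigma\ge0$, we have $\mathrm{Reg}_n^\star\ge \mathrm c\,r\min(n,\sqrt{dn},d^{1.5})/\log d$.*

Steps 1–4 prove the proposition. They use the standard consequence of data processing that, for any event $E$,
$$\mathbb P(E)\log(1/\mathbb Q(E))\le \mathrm{KL}(\mathbb P,\mathbb Q)+\log2.\tag{1}$$

**Step 1: The losses.** Let $k=\lfloor d/2\rfloor$ and write $x=(v,y)\in\mathbb R^k\times\mathbb R^k$, ignoring any spare coordinate. Let $A\in\mathbb R^{k\times k}$ and $\theta\in\mathbb R^k$ have independent $\mathcal N(0,1/k)$ entries. For large $k$, the event
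$$\mathcal G=\{\|A\|\le3,\ 1/2\le\|\theta\|\le2\}$$
has probability at least $1/2$. With $\beta=\mathrm c\min(r,\sqrt{r\sigma d}\,n^{-1/4})$, define
$$f(x)=\max\Big\{\|Av-y\|,\ \ \beta\Big(\frac12-\frac{\langle\theta,v\rangle}{r}\Big),\ \ 8(\|x\|-4r)\Big\}.$$
We call the first branch the *wall* and the second the *signal*.

On $\mathcal G$ the loss is $8$-Lipschitz. Its minimum is zero and is attained at $v=r\theta/\|\theta\|$, $y=Av$, a point of norm at most $4r$. Hence $f(\cdot/8)\in\mathcal F_{32r}$, and working with $f$ changes only constants. Also on $\mathcal G$, the third branch is the largest when $\|x\|>8r$, and the signal is at most $17\beta$ when $\|x\|\le8r$.

Let $\mathbb P$ be the law of the interaction when $(A,\theta)$ is conditioned on $\mathcal G$, and let $R=\mathbb E\sum_tf(X_t)$. We assume that *(a)* fails, so that $R\le\mathrm c(\sigma d^{2.5}+\sigma^2d^3/r)$.

**Step 2: Hits.** We track the directions in which the learner has located the tube $y=Av$. Set $U_0=\{0\}$. Given $X_t=(v_t,y_t)$, let $w_t$ be the projection of $v_t$ on $U_{t-1}^\perp$. Call round $t$ a *hit* if
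$$\|Av_t-y_t\|<\gamma\|w_t\|,\qquad\gamma=1/200.$$
Let $U_t=U_{t-1}+\mathbb Rw_t$ after a hit, and $U_t=U_{t-1}$ otherwise. Let $p_t$ be the projection of $v_t$ on $U_t^\perp$. It vanishes at a hit, so in every round
$$\gamma\|p_t\|\le\|Av_t-y_t\|\le f(X_t).\tag{2}$$
Put $m=\lceil k/10^4\rceil$.

**Step 3: Hits are expensive.** Let $\Xi$ be a matrix of independent $\mathcal N(0,1/k)$ entries that is independent of the interaction under $\mathbb P$. Put $A'=A+\Xi$. We approximate the wall $h_t=\|Av_t-y_t\|$ by
$$\hat h_t=\big(\|A(v_t-p_t)+A'p_t-y_t\|^2-\|p_t\|^2\big)_+^{1/2}.$$
As a function of $\Xi$, the expression in parentheses has mean $h_t^2$ and variance $(4h_t^2\|p_t\|^2+2\|p_t\|^4)/k$. Since $|\hat h_t-h_t|\le|\hat h_t^2-h_t^2|/h_t$, Eq. (2) gives
$$\mathbb E_\Xi(\hat h_t-h_t)^2\le s_t^2\triangleq(4+2\gamma^{-2})\|p_t\|^2/k.$$
This also holds when $h_t=0$, because then $p_t=0$.

Let $\hat f_t$ be $f(X_t)$ with the wall replaced by $\hat h_t$. When $\|X_t\|>8r$, instead let $\hat f_t$ be the third branch and set $s_t=0$. In both cases
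$$s_t\le\mathrm C\min(f(X_t),r)/\sqrt k.$$

Let $\mathbb Q$ be the law under which $(A,\theta,\Xi)$ is unconditioned and $Y_t$ is drawn from $\mathcal N(\hat f_t,\sigma^2+s_t^2)$. The enlarged variance is the key choice, since it gives
$$\mathbb E_\Xi\,\mathrm{KL}\big(\mathcal N(f(X_t),\sigma^2),\mathcal N(\hat f_t,\sigma^2+s_t^2)\big)\le\frac12\log\Big(1+\frac{s_t^2}{\sigma^2}\Big)\le\min\Big(\frac{s_t}\sigma,\frac{s_t^2}{\sigma^2}\Big).$$
By the chain rule,
$$\mathrm{KL}(\mathbb P,\mathbb Q)\le\log2+\mathrm CR\min\Big(\frac1{\sigma\sqrt k},\frac r{\sigma^2k}\Big).\tag{3}$$

Next we show that many hits are unlikely under $\mathbb Q$. Fix a set $T$ of $m$ rounds, and define $\mathbb Q_T$ like $\mathbb Q$ except that $U_t$ is enlarged exactly in the rounds of $T$. The event that the first $m$ hits occur in the rounds of $T$ has the same probability under both laws.

Under $\mathbb Q_T$, condition on $A'$ and $\theta$. The matrix $A-A'/2$ has independent $\mathcal N(0,1/(2k))$ entries, and the interaction up to $X_t$ depends on it only through its restriction to $U_{t-1}$. Given this restriction and the history, $Av_t$ is therefore Gaussian with covariance $\|w_t\|^2I/(2k)$. By Anderson's inequality and a Chernoff bound, a hit has conditional probability at most
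$$\mathbb P(\chi^2_k\le2\gamma^2k)\le(2e\gamma^2)^{k/2}\le e^{-4k}.$$
Summing over $T$ and using $n\le e^{3k}$ gives $\mathbb Q(\text{at least }m\text{ hits})\le e^{-km}$. By Eqs. (1) and (3) and the assumption on $R$,
$$\mathbb P(\text{at least }m\text{ hits})\le1/4.$$

**Step 4: Hits are necessary.** Let $\theta'=\theta+100\zeta$, where $\zeta\sim\mathcal N(0,I/k)$ is independent of the interaction under $\mathbb P$. Define a second reference law $\mathbb Q'$ with unconditioned parameters, noise variance $\sigma^2$ and the following means.

- If $\|X_t\|\le8r$ and $h_t\le17\beta$, the mean is $f(X_t)$ with $\langle\theta,v_t\rangle$ replaced by $\langle\theta,v_t-p_t\rangle+\langle\theta',p_t\rangle$.
- Otherwise the mean is the larger of the first and third branches, which equals $f(X_t)$ on $\mathcal G$.

In the first case $\|p_t\|\le17\beta/\gamma$ by Eq. (2), and the mean changes by at most $100\beta|\langle\zeta,p_t\rangle|/r$. Hence
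$$\mathrm{KL}(\mathbb P,\mathbb Q')\le\log2+\frac{\mathrm Cn\beta^4}{r^2\sigma^2k}.\tag{4}$$

Write $\hat x=(\hat v,\hat y)$. Let $E$ be the event that there are fewer than $m$ hits and $\langle\theta,\hat v\rangle>\|\hat v\|/20$. Under $\mathbb Q'$ we have $\theta=\theta'/10001+\tilde\theta$, where $\tilde\theta$ is an isotropic centred Gaussian, independent of $(A,\theta')$, with coordinate variance at most $1/k$. The first summand has norm at most $0.02$ except with probability $e^{-\mathrm ck}$.

The interaction sees $\tilde\theta$ only along one new orthonormal direction per hit. On $E$, these directions and one more span a space containing $\hat v$. The coordinates of $\tilde\theta$ along adaptively chosen orthonormal directions are independent Gaussians, so
$$\mathbb Q'(E)\le e^{-\mathrm ck}+\mathbb P(\chi^2_m>0.03^2k)\le 2e^{-\mathrm ck}.$$
If the constant in $\beta$ is small enough, Eqs. (1) and (4) give $\mathbb P(E)\le1/4$.

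Finally, $f(\hat x)<\beta/4$ forces $\langle\theta,\hat v\rangle>r/4$ and $\|\hat v\|\le5r$. Together with Step 3 this shows that $\mathbb P(f(\hat x)\ge\beta/4)\ge1/2$, which proves Proposition 5.

**Step 5: Combining the bounds.** Let $F=\sqrt{r\sigma d}\,n^{3/4}$ and $H=\sigma d^{2.5}+\sigma d^{4/3}\sqrt n$. Taking $\hat x$ to be the average action in Proposition 5 gives
$$\mathrm{Reg}_n^\star\ge\mathrm c\min(rn,\ F,\ \sigma d^{2.5}+\sigma^2d^3/r).$$
Let $r_0=\sigma d^{5/3}/\sqrt n$. If $r\le r_0$, then $\sigma^2d^3/r\ge\sigma d^{4/3}\sqrt n$. If $r>r_0$, the same display applied to $\mathcal F_{r_0}\subset\mathcal F_r$ gives $\mathrm{Reg}_n^\star\ge\mathrm c\sigma d^{4/3}\sqrt n$. In either case,
$$\mathrm{Reg}_n^\star\ge\mathrm c\min(rn,F,H).$$

When $n\le d$, Lemma 6 alone proves the theorem. When $n>d$, the two lower bounds prove it provided that
$$\min(r\sqrt{dn},rd^{1.5})+\min(F,H)\ge\mathrm c\min(r\sqrt{dn}+F,\ rd^{1.5}+H).$$
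To check this, note that $F^2=(r\sqrt{dn})(\sigma n\sqrt d)$. If $n\le d^2$, then $F\le r\sqrt{dn}+H$. If $n>d^2$, then either $F\ge r\sqrt{dn}$ or $F\ge\sigma n\sqrt d\ge H/2$. The display holds in each case. ∎

Corollary 4 follows by applying Proposition 5 with radius $\mathrm c\sigma d^3/(\alpha\sqrt n)$, where the constant is small enough to exclude *(a)*.

## 3 Algorithm

Rescaling the actions and the losses by the same factor, we may assume that $r=\sqrt d$. The target regret is then $d^2+\sigma d^{1.5}\sqrt n$. Since $\sigma$ is only an upper bound on the noise level, we may assume that $\sigma^2\ge1/n$. If $n$ is at most the target, then $G_n$ is at most twice the target and there is nothing to prove. So we also assume that
$$n>d^2\qquad\text{and}\qquad d^2\sigma^2\le\sigma\sqrt{dn}.\tag{5}$$
The parameters are
$$\ell=\lceil\mathrm C\log n\rceil,\qquad\delta=n^{-100},\qquad\eta=\ell^{-4},\qquad\lambda=\frac1{\ell^2\sqrt d},\qquad\kappa=\frac{\lambda^2}{36},$$
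$$\rho=\min(1,d\sigma^2),\qquad N=\lceil\ell^6(d+\sigma\sqrt{dn})\rceil,\qquad J=\lceil\log_4d\rceil.$$

The algorithm is follow-the-regularised-leader over probability measures $\nu$ on a $\delta$-net $\mathcal Z$ of the ball of radius $\sqrt d$, with $|\mathcal Z|\le(3\sqrt d/\delta)^d$. Write $\Gamma=\mathrm{Cov}(\nu)+\delta I$ and $\mathcal N_j=\mathcal N(0,4^jI)$. The regulariser is
$$\Phi(\nu)=2\,\mathrm{KL}(\nu,\mathrm{Unif}(\mathcal Z))+\sum_{j=1}^J4^j\,\mathrm{KL}(\nu*\mathcal N_j,\mathcal N_j)-\log\det\frac{\Gamma}{d+1}.$$
It is convex, because the covariance matrix is concave in $\nu$. By convexity of relative entropy, each term of the middle sum is at most $d/2$. Hence $0\le\Phi\le d\ell$.

Given $\nu$ with mean $\mu$, let $z\sim\nu$ and let $B$ be an independent Brownian motion in $\mathbb R^d$. Put $y_0=z$ and $y_j=z+B_{4^j}$ for $1\le j\le J$, and let $y_{J+1}$ be constant. Let $m_j=\mathbb E_\nu[z\mid y_j]$, regarded as a function of $y_j$, so that $m_0=z$ and $m_{J+1}=\mu$. Define
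$$\Sigma=(\Gamma^{-1}+I)^{-1},\qquad\Psi=\sum_{j=0}^J4^{-j}\,\mathbb E_\nu\big[(z-m_{j+1})(z-m_{j+1})^\top\big],\qquad M_\tau=\kappa\Big(\frac{\tau}{\ell}\Psi+\rho\Sigma\Big).$$

Given vectors $\xi$, $\hat g$ and $\hat g'$, let $\omega(v)=[\lambda\langle\xi,\Sigma^{-1/2}v\rangle]_{1/4}$ and $\hat u(z)=\langle\hat g',z-\mu\rangle$, and set
$$a_j=\langle\hat g,m_j-m_{j+1}\rangle\big(1+\omega(m_j+m_{j+1}-2\mu)\big),$$
$$b=\sum_{j=0}^J4^{-j}\,[\hat u(z)]_{2^j\ell}\,[\langle\hat g,z-m_{j+1}\rangle]_{2^j\ell}+2\ell^3\mathbf 1(|\hat u(z)|>\ell).$$
The surrogate loss of a point $z$ is
$$\hat s(z)=\eta\,\mathbb E_B\Big[\sum_{j=0}^Ja_j+\ell^{-3}b\Big].$$

> **Algorithm 1.** Start with $K=\mathcal Z$ and $L=0$. In each batch:
>
> 1. let $\nu$ minimise $\langle\nu,L\rangle+\Phi(\nu)$ over probability measures on $K$;
> 2. draw $\tau\sim\mathrm{Unif}[0,1]$, $\xi\sim\mathcal N(0,I)$ and $Z\sim\mathcal N(\mu+\sqrt\kappa\,\Sigma^{1/2}\xi,\ M_1-M_\tau)$;
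> 3. run the estimator of Section 4 twice at $(Z,M_\tau)$, obtaining $\hat g$ and then $\hat g'$;
> 4. replace $L$ by $L+\hat s$, and then $K$ by $\{z\in K:L(z)\le\min_KL+8d\ell\}$.

The design has the following motivation.

*(a)* When $\sigma$ is small, the variance of $\hat g$ comes mostly from the variation of $f$ itself. This is the source of the factor $r/d$ in the earlier bound. The term $b$ pays for that variance. It estimates a clipped square of the linearised loss, which is cheap at the minimiser but expensive under $\nu$ whenever the variance is large. Unclipped penalties of this type are used by van Erven and Koolen (2016).

*(b)* A clipped square does not control the tails of $\nu$. The smoothed entropies handle these by making the iterate more stable at coarse scales. They are in the spirit of chained mutual information (Asadi et al., 2018).

*(c)* The factor $\omega$ supplies a damped Hessian, as in Lattimore and György (2023) and Bakhtiari et al. (2026). The set $K$ is a focus region in the sense of Bubeck et al. (2017). The log-determinant removes outliers by the argument of Kiefer and Wolfowitz (1960).

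## 4 Gradient estimator

Let $x\in\mathbb R^d$ and let $M$ be symmetric with eigenvalues in $(2^{-\ell},1]$. For $1\le k\le\ell$, let $P_k$ be the spectral projection of $M$ for the interval $(2^{-k},2^{1-k}]$. For each $k$, repeat the following $N$ times:

1. draw independent $W,W'\sim\mathcal N(0,M)$;
2. play $x+W$ and $x+W+P_k(W'-W)$, and let $D$ be the first observation minus the second;
3. record the vector $DM^{-1}P_kW/N$.

The estimate $\hat g$ is the sum of all recorded vectors.

**Lemma 7.** *Let $g=\mathbb E\nabla f(x+W)$ and $V=\mathrm{Var}f(x+W)$. Conditionally on the past,*

*(a) each of the $2\ell N$ actions has law $\mathcal N(x,M)$, and $\mathbb E\hat g=g$;*

*(b) $\|\langle\hat g-g,v\rangle\|_{\psi_1}=O\big((\|v\|+\sigma\|v\|_{M^{-1}})/\sqrt N\big)$ for every $v$;*

*(c) $\mathrm{Cov}(\hat g)\preceq5\ell(V+\sigma^2)M^{-1}/N$.*

*Proof.* Since $P_k$ commutes with $M$, the second action has law $\mathcal N(x,M)$ and is independent of $P_kW$. Gaussian integration by parts then gives $\mathbb E[DM^{-1}P_kW]=P_kg$, which proves *(a)*.

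Gaussian concentration, applied conditionally on $(I-P_k)W$, gives $\|D\|_{\psi_2}=O(2^{-k/2}+\sigma)$. The variable $\chi=\langle M^{-1}P_kW,v\rangle$ is centred Gaussian with variance $e_k^2=\|P_kv\|^2_{M^{-1}}\le2^k\|P_kv\|^2$. Hence $\|D\chi\|_{\psi_1}=O(\|P_kv\|+\sigma e_k)$. The centred summands are martingale differences, and multiplying the bounds on their conditional moment generating functions proves *(b)*.

For *(c)*, note that $\mathbb ED^2\le4V+2\sigma^2$. Splitting on the event $\chi^2\le\ell e_k^2$ and using $\sigma^2\ge1/n$,
$$\mathbb E[D^2\chi^2]\le\big(\ell(4V+2\sigma^2)+O(1+\sigma^2)e^{-\ell/8}\big)e_k^2\le5\ell(V+\sigma^2)e_k^2.$$
Summing the variances completes the proof. ∎

## 5 Proof of Theorem 2

Steps 1–4 concern a single batch and are conditional on the past. We write $\lessapprox$, $\gtrapprox$ and $\approx$ for relations that hold up to an additive $O(n^{-10})$. By Eq. (5), all the random quantities below have second moments polynomial in $n$ and $\ell$. Events of probability $e^{-\mathrm c\ell}$ can therefore be ignored in such relations.

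Let $f_\tau=f*\mathcal N(0,M_\tau)$ and $g=\nabla f_\tau(Z)$. Then $\|g\|\le1$, and both $\hat g$ and $\hat g'$ are conditionally unbiased for $g$. Every action in the batch has the law of $X\sim\mathcal N(\mu,S)$, where $S=\kappa\Sigma+M_1$. Let $H\succeq0$ be the Hessian of $f*\mathcal N(0,S)$ at $\mu$, and define
$$\Delta=\mathbb Ef(X)-f(x_\star),\qquad h=\operatorname{tr}(HS),\qquad q=\mathbb E\|g\|_\Psi^2.$$

**Step 1: Geometry of the iterate.** For $1\le j\le J$ we have $z-m_j=\mathbb E[B_{4^j}\mid y_j]-B_{4^j}$. Also $\|z-\mu\|\le2^{J+1}$. So for $z\sim\nu$, any $\|w\|\le1$ and $0\le j\le J$,
$$\|\langle w,z-m_{j+1}\rangle\|_{\psi_2}=O(2^j),\qquad\mathbb E\langle w,z-m_{j+1}\rangle^2\le4^{j+1}.\tag{6}$$
Thus $\Psi\preceq4(J+1)I$. Conditioning reduces variance, so $\Psi\preceq2\Gamma$ as well. Together these give $\Psi\preceq\ell\Sigma$ and $S\preceq3\kappa\Sigma$. Since $\frac\delta2I\preceq\Sigma\preceq I$, Lemma 7 applies to $M_\tau$.

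Fix $z\in K$ and differentiate the objective of line 1 at $\nu$ in the direction of the point mass at $z$. The derivative is nonnegative. The linear term contributes at most $8d\ell$ by line 4. The entropies contribute at most $d\ell$ by convexity. The determinant contributes at most $d-\|z-\mu\|^2_{\Gamma^{-1}}$. Hence
$$\|z-\mu\|^2_{\Sigma^{-1}}=\|z-\mu\|^2_{\Gamma^{-1}}+\|z-\mu\|^2\le14d\ell.\tag{7}$$
This extends to the convex hull of $K$, which contains every $m_j$.

Eq. (7) has two consequences. First, let $v$ be a difference of two points in that hull. By Eq. (5),
$$\sigma^2\|v\|^2_{M_\tau^{-1}}\le\frac{56d\ell\sigma^2}{\kappa\rho}=O(\ell^5)\max(d,d^2\sigma^2)=O(N/\ell).$$
Lemma 7*(b)* therefore gives
$$\|\langle\hat g-g,v\rangle\|_{\psi_1}\le1,\tag{8}$$
and the same holds for $\hat g'$ conditionally on $\hat g$.

Second, the clipping in $\omega$ is active with probability at most $e^{-\ell}$. Integration by parts gives $\mathbb E[g\xi^\top]=\sqrt\kappa H\Sigma^{1/2}$, and $\lambda\sqrt\kappa=6\kappa$. Since $H$ is symmetric, the sum over $j$ telescopes. For every fixed $z\in K$ and every path $B$,
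$$\mathbb E\sum_{j=0}^Ja_j\approx\mathbb E\langle g,z-\mu\rangle+6\kappa\|z-\mu\|_H^2\approx\mathbb E\big[\langle g,z-\mu\rangle(1+\omega(z-\mu))\big].\tag{9}$$

**Step 2: The variance is controlled by the signal.** We claim that
$$\mathbb E\|\hat g\|_\Psi^2\le2q+\ell^8d^2\sigma^2/N.\tag{10}$$
Realise $Z$ as $Z_\tau$, where $(Z_s)$ is a Brownian motion with covariance rate $\kappa\Psi/\ell$, run from $s=1$ down to $s=0$ and started at $\mu+\sqrt\kappa\Sigma^{1/2}\xi$. In this direction of time, $f_s(Z_s)$ is a martingale.

Let $V_\tau$ be the variance of $f$ under $\mathcal N(Z_\tau,M_\tau)$. The Gaussian Poincaré inequality gives $V_0\le\|M_0\|\le\kappa\rho\le\sigma^2$. By Itô's isometry,
$$\mathbb E[V_\tau\mid\tau]=\mathbb EV_0+\frac\kappa\ell\int_0^\tau\mathbb E\|\nabla f_s(Z_s)\|_\Psi^2\,ds\le\sigma^2+\frac{\kappa q}\ell.$$
Moreover $M_\tau\succeq\kappa(\tau+\rho)\Psi/\ell$, so
$$\mathbb E\operatorname{tr}(\Psi M_\tau^{-1})\le\frac{d\ell}\kappa\log(1+1/\rho)\le\frac{d\ell^2}\kappa.$$
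Lemma 7*(c)* now yields
$$\mathbb E\|\hat g-g\|^2_\Psi\le\frac{5d\ell^3}{\kappa N}\Big(2\sigma^2+\frac{\kappa q}\ell\Big),$$
and Eq. (10) follows from the choices of $\kappa$ and $N$.

**Step 3: The loss of the comparator.** Let $z_\star\in\mathcal Z$ be within $\delta$ of $x_\star$, and suppose that $z_\star\in K$. Put $u=\langle g,z_\star-\mu\rangle$. This is a conditional expectation of $\langle\nabla f(X),z_\star-\mu\rangle$, and convexity gives
$$\langle\nabla f(X),z_\star-\mu\rangle\le f(z_\star)-f(X)+\langle\nabla f(X),X-\mu\rangle.$$
The last term has mean $h$, so $\mathbb Eu\le h-\Delta+\delta$. If we replace $f(z_\star)$ by its upper bound $f(\mu)+\delta$, the right-hand side becomes nonnegative, and its mean is at most $h+\delta$ by Jensen's inequality. So $\mathbb Eu_+\le h+\delta$.

Consider separately the cases $|u|\le2^j\ell/2$ and $|u|>2^j\ell/2$. By Eq. (8), conditionally on $g$ and $\hat g$,
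$$\big|\mathbb E\,[\hat u(z_\star)]_{2^j\ell}\big|\lessapprox2|u|,\qquad\mathbb P(|\hat u(z_\star)|>\ell)\lessapprox2|u|/\ell.$$
At $z=z_\star$ we therefore have $\mathbb Eb\lessapprox(4\ell+4\ell^2)\mathbb E|u|\le\ell^3\mathbb E|u|/4$. Combining this with Eq. (9), $|\omega|\le1/4$ and $|u|=2u_+-u$ gives
$$\mathbb E\hat s(z_\star)\lessapprox\eta\Big(\mathbb Eu+\frac12\mathbb E|u|\Big)\lessapprox\eta\Big(\frac{3h}2-\frac\Delta2\Big).\tag{11}$$

**Step 4: Growth of the objective.** In this step, expectations also average over $z\sim\nu$ and $B$. Let $\Theta$ be the minimum value in line 1. Let $\Theta^+$ be the minimum over the same set $K$ after $\hat s$ has been added to $L$.

Write $\nu_j$ for the law of $y_j$ under $\nu$. By first-order optimality and convexity of the determinant term, every $\nu'$ on $K$ satisfies
$$\langle\nu',L\rangle+\Phi(\nu')\ge\Theta+\mathrm{KL}(\nu',\nu)+\sum_{j=0}^J4^j\,\mathrm{KL}(\nu'_j,\nu_j).$$
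The variable $a_j$ depends on $(z,B)$ only through $(y_j,y_{j+1})$, and the relative entropy between the two laws of this pair is $\mathrm{KL}(\nu_j',\nu_j)$. Apply the Donsker–Varadhan inequality to each $a_j$ and to $b$, and then use $\log x\le x-1$. This gives
$$\mathbb E[\Theta^+-\Theta]\ge\sum_{j=0}^J4^j\,\mathbb E\big[1-e^{-\eta a_j/4^j}\big]+\mathbb E\big[1-e^{-\eta b/\ell^3}\big].$$

Any variable with $\|x\|_{\psi_1}\le1/\ell$ satisfies $\mathbb E[1-e^{-x}]\ge\mathbb E[x-x^2]-2e^{1-\ell}$, as one sees by splitting on $|x|\le1$. This applies to every exponent above, by Eqs. (6) and (8) and because $|b|\le3\ell^3$. Therefore
$$\mathbb E[\Theta^+-\Theta]\gtrapprox\eta\,\mathbb E\Big[\sum_ja_j+\ell^{-3}b\Big]-\eta^2\,\mathbb E\Big[\sum_j4^{-j}a_j^2+\ell^{-6}b^2\Big].\tag{12}$$
We bound these terms in turn, writing $p=\mathbb P(|\hat u(z)|>\ell)$.

*The mean of $\sum_ja_j$.* Since $f$ is Lipschitz, $\|H\|\le\|S^{-1/2}\|$, and so $\kappa\delta\operatorname{tr}H\approx0$. Using Eq. (9) and $3\kappa\Gamma\succeq3\kappa\Sigma\succeq S$,
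$$\mathbb E\sum_ja_j\approx6\kappa\operatorname{tr}(H\Gamma)\ge2h.$$

*The mean of $b$.* Fix $j$ and let $z'$ be a conditionally independent copy of $z$ given $y_{j+1}$. By Eqs. (6) and (8), the inner products of $\hat g$ and $\hat g'$ with $z-m_{j+1}$ and $z-z'$ are at most $2^j\ell$ in magnitude, except with probability $e^{-\mathrm c\ell}$. So the second clipping in the $j$th term of $b$ can be ignored. By exchangeability of $z$ and $z'$, the mean of that term is
$$\approx\frac{4^{-j}}2\,\mathbb E\Big[\big([\hat u(z)]_{2^j\ell}-[\hat u(z')]_{2^j\ell}\big)\langle\hat g,z-z'\rangle\Big].$$
Removing the remaining clippings changes the first factor only on an event of probability at most $2p$, and then by at most $|\langle\hat g',z-z'\rangle|$. The mean is therefore
$$\gtrapprox\frac{4^{-j}}2\,\mathbb E\big[\langle\hat g',z-z'\rangle\langle\hat g,z-z'\rangle\big]-\ell^2p=4^{-j}\,\mathbb E\langle g,z-m_{j+1}\rangle^2-\ell^2p.$$
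Summing over $j$ and adding the indicator term gives $\mathbb Eb\gtrapprox q+\ell^3p$.

*The second moments.* The increments $z-m_j$ and $m_j-m_{j+1}$ are uncorrelated, so $\sum_j4^{-j}\mathbb Ea_j^2\le2\mathbb E\|\hat g\|_\Psi^2$. Bounding each $[\hat u(z)]_{2^j\ell}$ by its clipping level and using Cauchy–Schwarz gives $\mathbb Eb^2\le2\ell^3\mathbb E\|\hat g\|_\Psi^2+8\ell^6p$.

Substituting these bounds and Eq. (10) into Eq. (12), and recalling that $\eta=\ell^{-4}$,
$$\mathbb E[\Theta^+-\Theta]\gtrapprox\eta\big(2h+\ell^{-3}q+p\big)-\eta^2\Big(6q+8p+\frac{3\ell^8d^2\sigma^2}N\Big)\ge2\eta h-\frac{3d^2\sigma^2}N.\tag{13}$$
The variance caused by $f$ has cancelled, and only the observation noise remains.

**Step 5: Bounding the regret.** A batch lasts $4\ell N$ rounds, so there are at most $T=\lceil n/(4\ell N)\rceil$ batches. In the analysis we let the last one run to completion. Put $\epsilon=3d^2\sigma^2/N+O(n^{-10})$. The choice of $N$ ensures that $T\epsilon\le d\ell$.

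Let $L_i$, $\Theta_i^+$ and $R_i$ be the cumulative surrogate loss, the value $\Theta^+$ and the cumulative regret after batch $i$. Let $\Theta_0^+$ be the initial value of $\Theta$. Define
$$\Pi_i=L_i(z_\star)-\Theta_i^++d\ell+\frac{\eta R_i}{8\ell N}+(T-i)\epsilon,$$
stopped when it first reaches $8d\ell$. Then $\Pi_0\le2d\ell$.

Suppose that $z_\star\in K$ at the start of batch $i$. Since $\Theta_i^+\le\min_KL_i+d\ell$,
$$\Pi_i\ge L_i(z_\star)-\min_KL_i+\frac{\eta R_i}{8\ell N}\ge0.$$
In particular, $z_\star$ is not removed from $K$ before the process stops. Shrinking $K$ can only increase the minimum in line 1, so Eqs. (11) and (13) show that $(\Pi_i)$ is a nonnegative supermartingale. By Markov's inequality it reaches $8d\ell$ with probability at most $1/4$. If it does not, the regret is at most
$$\bar R=64d\ell^6N=O(\ell^{12})\big(d^2+\sigma d^{1.5}\sqrt n\big).$$

**Step 6: Boosting the confidence.** Run $\ell$ copies of the algorithm in turn, one batch at a time. After each sweep, discard every copy whose total observed loss exceeds that of another active copy by more than $3\bar R$.

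The copies move at different times, so the product of their stopped processes is a supermartingale. Except with probability $4^{-\ell}$, some copy therefore never reaches $8d\ell$. Except with probability $e^{-\mathrm c\ell}$, every partial sum of the noise of every copy is at most $\bar R$ in magnitude, and every round has regret at most $3\sqrt d$.

On these events the good copy is never discarded. Any copy that survives a sweep has regret at most $6\bar R$, and one further batch adds at most $\bar R$. The total regret is thus at most $7\ell\bar R$. The exceptional events contribute $O(1)$ to the expectation, and undoing the rescaling proves Theorem 2. ∎

## 6 Discussion

**The leading term.** Theorem 2 keeps the term $\sigma d^{1.5}\sqrt n$, which is known to be improvable when $r$ and $\sigma$ are comparable. This accounts for the remaining gap of at most $d^{1/6}$. We conjecture that Theorem 1 is tight up to logarithmic factors in every regime. For $r=\sigma d$, the minimax regret would then stay at $\sigma d^{2.5}$ throughout $d^2\le n\le d^{7/3}$.

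**Computation.** Algorithm 1 optimises over measures on an exponentially large net. We do not know whether its regret can be attained in polynomial time.

**Sample complexity.** Averaging the actions gives expected error at most $\epsilon$ after $\tilde O(d^3\sigma^2/\epsilon^2+d^{1.5}r/\epsilon)$ evaluations. When only the recommendation matters, the second term may be replaceable by $d^2$. Our argument does not show this.

## A Proof of Lemma 6

The minimax regret increases with $n$, so we may assume that $n\le\mathrm cd^2/\log d$. Then $k=\lceil\mathrm Cn\log(d)/d\rceil\le d/4$. Let $a_1,\dots,a_k$ be independent standard Gaussian vectors, each conditioned to have norm at most $2\sqrt d$, and let
$$f(x)=\frac1{6\sqrt d}\max_i\langle a_i,x\rangle+\frac23(\|x\|-r)_+.$$
This function is $1$-Lipschitz, and projecting onto the ball of radius $r$ does not increase it. So $f\in\mathcal F_r$.

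We strengthen the learner by revealing the exact maximum and the first index that attains it. Each observation imposes one linear equality on the winning vector and one linear inequality on each of the others. The $a_i$ thus remain independent under the posterior, and each is a standard Gaussian restricted to a convex subset of an affine subspace. By the Brascamp–Lieb inequality, such a law and all its exponential tilts have covariance at most $I$. Consequently
$$\log\mathbb Ee^{\langle w,a_i-\mathbb Ea_i\rangle}\le\|w\|^2/2,\tag{14}$$
and the tilt by $w$ has relative entropy at most $\|w\|^2/2$ from the untilted law.

**Step 1: One query moves the posterior mean very little.** Fix the past and a query $x$. Let $t_i=\langle a_i,x\rangle$ and $Y=\max_it_i$. Vectors with deterministic $t_i$ are unaffected by the query. Every other $t_i$ has a log-concave density $\pi_i$, and we put $\phi_i=\log(\sup\pi_i/\pi_i(t_i))$.

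If $\pi$ is a log-concave density with mode at zero, integrating $\pi(t/2)\ge\sqrt{\pi(0)\pi(t)}$ gives $\sqrt{\pi(0)}\int\sqrt\pi\le2$. Hence $\mathbb Ee^{\phi_i/2}\le2$, and so $\mathbb E\max_i\phi_i\le2\log(2k)$. By Jensen's inequality it also follows that $\log\sup\pi\le2+\int\pi\log\pi$ for every log-concave density.

Let $\pi_i^w$ be the density of $t_i$ under the tilt by $w$. The last inequality and data processing give
$$\log\sup\pi_i^w\le2+\|w\|^2/2+\log\sup\pi_i.$$
By Jensen's inequality and Eq. (14),
$$\langle w,\mathbb E[a_i\mid t_i]-\mathbb Ea_i\rangle\le\frac{\|w\|^2}2+\log\frac{\pi_i^w(t_i)}{\pi_i(t_i)}\le\|w\|^2+2+\phi_i.$$
Optimising over $w$ shows that the mean of the winning vector moves by at most $2\sqrt{2+\max_i\phi_i}$.

A losing vector is conditioned on $t_i\le Y$, with $Y$ fixed at its observed value. Write $e^{-q_i}$ for the probability of this event. By Eq. (14), conditioning on an event of probability $s$ moves the mean by at most $\sqrt{2\log(1/s)}$. Apply this to the event itself when $q_i\ge1$ or $q_i\le k^{-2}$, and to its complement otherwise. In each case the mean moves by $O(q_i\sqrt{\log(2k)}+1/k)$.

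By independence, $\exp(-\sum_{i=1}^kq_i)$ is the distribution function of $Y$ evaluated at $Y$. So $\sum_iq_i$ is stochastically dominated by a standard exponential variable. Let $S_t$ be the posterior mean of $\sum_ia_i$ after $t$ rounds. We have shown that the increments of this martingale have second moment $O(\log d)$. Therefore $\mathbb E\|S_t\|^2=O(n\log d)$ for all $t\le n$.

**Step 2: The regret.** A maximum is at least an average. Projecting $X_t$ onto the ball therefore gives
$$6\sqrt d\,\mathbb Ef(X_t)\ge-\frac rk\,\mathbb E\|S_{t-1}\|\ge-\frac r{16}\sqrt{\frac dk},$$
provided the constant in $k$ is large enough.

Let $s$ be the least singular value of the matrix with rows $a_i$. For unconditioned Gaussian rows, $\mathbb P(s\le\sqrt d-\sqrt k-t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). The conditioning event has probability at least $1/2$, so $\mathbb Es\ge\sqrt d/8$ for large $d$. The system $\langle a_i,x\rangle=-1$, $i\le k$, has a solution of norm at most $\sqrt k/s$. Rescaling it to norm $r$ gives
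$$6\sqrt d\,\mathbb Ef(x_\star)\le-\frac r8\sqrt{\frac dk}.$$
The expected regret is therefore at least $rn/(96\sqrt k)$, which proves the lemma. ∎

## B Gradient descent

We recall the standard argument (Flaxman et al., 2005; Shamir, 2017). Play pairs $x\pm sW$ with $W\sim\mathcal N(0,I)$, and run projected gradient descent on the ball of radius $r$ with the estimate $(Y^+-Y^-)W/(2s)$. This estimate is unbiased for the gradient of $f*\mathcal N(0,s^2I)$, a convex function within $s\sqrt d$ of $f$. By Gaussian concentration its second moment is $O(d(1+\sigma^2/s^2))$. The expected regret is therefore
$$O\big(r\sqrt{dn}\,(1+\sigma/s)+ns\sqrt d\big).$$
Taking $s^2=r\sigma/\sqrt n$, or any sufficiently small $s$ when $\sigma=0$, gives the second expression in $G_n$.
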